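\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Equilateral Small Star Polygons and Continued Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 52A40; Secondary 52A10, 37E45, 11J70}
\keywords{Small polygons, star polygons, maximal perimeter, constant width, rotation number, continued fractions}

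\begin{document}

\begin{abstract}
We study perimeter maximisation among equilateral star polygons of type $\{n/k\}$, $k\geq2$, with unit diameter and vertices in convex position. For odd $n$ and $k<(n-1)/2$, the regular star is a strict local maximiser. We prove that, when $k/n=[0;a_1,a_2,\ldots]$ is small, its global maximality is governed by the continued fraction. Let $a_*=\sup\{a_3,a_5,\ldots\}$, let $n$ be odd, and let $a_1$ be large in terms of $\varepsilon>0$. The regular star is the unique maximiser if $a_1\geq(2+\varepsilon)a_*$, and it is not a maximiser if $a_1\leq(2-\varepsilon)a_*$.

For small irrational rotation numbers, the same threshold governs whether the disc admits the longest equal steps among bodies of constant width one. Near zero, the irrational rotation numbers for which it does form a nowhere dense null set of Hausdorff dimension one.
\end{abstract}
\maketitle

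\section{Introduction}

Is the regular star the longest equilateral star polygon of type $\{n/k\}$ and diameter one? For $k=1$ the question is classical. A polygon is called small if its diameter is at most one. Reinhardt~\cite{reinhardt} showed that the perimeter of a convex small $n$-gon is at most
\begin{equation}\label{eq:reinhardt}
2n\sin\frac{\pi}{2n},
\end{equation}
and the regular polygon attains this value for every odd $n$. Much of the later work concerns powers of two. We mention Vincze~\cite{vincze} and Bingane and Audet~\cite{binganeaudet} for equilateral polygons, and the preprint of Guo and Luo~\cite{guoluo} for general convex ones.

Ayala Hoffmann and Ayala Coppola~\cite{ayala} recently gave a first order criterion for an equilateral small polygon to be a strict local maximiser of perimeter. Their applications are convex, but their criterion assumes neither convexity nor a cyclic order of the vertices. This suggests asking which other polygons it detects. We show that those with distinct vertices and side less than one are all star polygons, and that every regular small star with $n$ odd and side less than one is among them. Our main purpose is to decide when the regular star is also a global maximiser within its type.

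The closest earlier results are the mean chord inequalities of L\"uk\H{o}~\cite{luko}, Abrams, Cantarella, Fu, Ghomi and Howard~\cite{acfgh}, and Exner, Harrell and Loss~\cite{ehl}. They show that, among closed curves of given length, the circle maximises the mean length of the chords spanning a fixed arc length. No arithmetic condition appears there. The bicycle polygons of Tabachnikov~\cite{tabachnikov} likewise have equal diagonals spanning equal arcs. In our problem the chords are equal but the arcs are free. The vertices can then gather in clusters, and this changes the answer.

The relevant quantity is
\begin{equation}\label{eq:nu}
\nu(\rho)=\inf\Bigl\{\frac{q(q\rho-p)}{\rho}:\ p,q\geq1\text{ integers},\ \frac pq<\rho\Bigr\},
\end{equation}
which is roughly $a_1/\sup\{a_3,a_5,\ldots\}$ for $\rho=[0;a_1,a_2,\ldots]$. Let $\varepsilon>0$, let $n$ be odd and $k\geq2$, and let $k/n$ be sufficiently small in terms of $\varepsilon$. We prove that the regular star is the unique global maximiser if $\nu(k/n)\geq2+\varepsilon$, and is not a global maximiser if $\nu(k/n)\leq2-\varepsilon$ (Theorem~\ref{thm:main}). In particular, for fixed $c<1/\sqrt2$ and large odd $n$, it is the unique maximiser whenever $2\leq k\leq c\sqrt n$, and $1/\sqrt2$ cannot be increased. The upper bound comes from a stronger, isoperimetric inequality, valid for both parities of $n$ (Theorem~\ref{thm:iso}).

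The problem has a counterpart for curves. Walking around a body of constant width one by chords of length $\ell$ defines a circle homeomorphism. One can ask for the largest $\ell$ compatible with a given rotation number $\rho$. For small irrational $\rho$, the disc is extremal if $\nu(\rho)\geq2+\varepsilon$ and is not extremal if $\nu(\rho)\leq2-\varepsilon$. Among small irrational $\rho$, it is therefore extremal on a null set of full Hausdorff dimension (Theorem~\ref{thm:curves}).

The proof compares a geometric loss with an arithmetic gain. Bending the convex hull away from a circle shortens the chords on average with respect to arc length. It also makes the vertices unevenly distributed, so that they may favour the places where chords are long. This gain is a quadratic form with small divisors, which is large only for fractions $p/q$ slightly below $k/n$. Competitors are not assumed to be close to the regular star. We borrow three standard tools: the Denjoy--Koksma inequality~\cite{herman}, Gallagher's proof of the large sieve~\cite{gallagher}, and averaging near a resonance, as in the study of Arnold tongues~\cite{arnold}.

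Section~2 introduces stars and chord maps and treats local maximality. Sections~3 and~4 contain the geometric estimates, and Section~5 the arithmetic estimate and the isoperimetric inequality. Section~6 constructs the competitors, and Section~7 deduces the results on global maximality.

\section{Star Polygons and Chord Maps}

Throughout, $k$ and $n$ are coprime, $1\leq k<n/2$, and the plane is identified with $\mathbb C$.

\begin{definition}
An $\{n/k\}$ \emph{star} consists of the vertices $z_0,\ldots,z_{n-1}$ of a strictly convex polygon, its \emph{hull}, listed in positive cyclic order and satisfying
\[
|z_{j+k}-z_j|=\ell\qquad(j\bmod n).
\]
We identify it with the equilateral polygon $z_0z_kz_{2k}\cdots$, of side $\ell$ and perimeter $n\ell$. The perimeter of the hull is denoted by $P$. The star is \emph{regular} if its hull is regular.
\end{definition}

For odd $n$, the regular star of diameter one is denoted by $R_{n,k}$. Its side is
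\[
\ell_{n,k}=\frac{\sin(\pi k/n)}{\cos(\pi/2n)}.
\]
We use this formula to define $\ell_{n,k}$ for even $n$ too.

\subsection{The chord map}
We recall some facts from~\cite{mmo}. Every planar set of diameter at most one lies in a body $K$ of constant width one. Such a body is strictly convex and has perimeter $\pi$. A chord that is normal to a support line at one of its ends has length one, and a chord of length one is normal at both ends.

\begin{lemma}\label{lem:chord}
Let $K$ have constant width one and let $0<\ell<1$. There is an orientation preserving homeomorphism $T=T_{K,\ell}$ of $\partial K$ such that the points of $\partial K$ at distance $\ell$ from $z\in\partial K$ are, in positive order from $z$, exactly $Tz$ and $T^{-1}z$. The rotation number $\rot T$ is continuous and nondecreasing in $\ell$, and lies in $[\ell/\pi,1/2)$. If $\rot T=k/n$, then $T$ has a periodic orbit, and every periodic orbit is a small $\{n/k\}$ star.
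\end{lemma}

\begin{proof}
If the distance from $z$ has a local extremum along $\partial K$ at $z'\neq z$, the chord $zz'$ is normal at $z'$ and has length one. Hence the distance increases strictly to one, may stay there, and then decreases strictly. It takes the value $\ell$ at two points $Tz$ and $T^-z$, which depend continuously on $(z,\ell)$. Exactly one of $TTz=z$ and $T^-Tz=z$ holds. The second holds for small $\ell$, and so always, by connectedness.

Thus $T$ is a homeomorphism without fixed points. Each step covers an arc of length at least $\ell$, and two steps cover less than a full turn. The remaining assertions are standard properties of rotation numbers.
\end{proof}

\subsection{Local maximality}
Consider any equilateral small polygon $y_0,\ldots,y_{n-1}$, with $n\geq3$, side $\ell$ and unit side vectors $s_i=(y_{i+1}-y_i)/\ell$. Call a pair of vertices at distance one a diameter. By~\cite[Theorem~3.5]{ayala}, the following two conditions make the polygon a strict local maximiser of perimeter, modulo Euclidean motions, among all equilateral small $n$-gons.
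\begin{enumerate}[label=(C\arabic*)]
\item There are real numbers $\alpha_i$ with sum $-n$, and a number $\lambda_{ij}>0$ for each diameter $\{i,j\}$, such that $\alpha_{i-1}s_{i-1}-\alpha_is_i=\sum_j\lambda_{ij}(y_j-y_i)$ for all $i$.
\item Vertex velocities that change all sides at a common rate, and preserve all diameters to first order, are infinitesimal Euclidean motions.
\end{enumerate}

\begin{proposition}\label{prop:local}
An equilateral small polygon with distinct vertices and $\ell<1$ that satisfies \textup{(C1)} and \textup{(C2)} is a star, up to reversal of its labelling. Moreover, $R_{n,k}$ satisfies \textup{(C1)} and \textup{(C2)} whenever $n$ is odd and $k<(n-1)/2$.
\end{proposition}

\begin{proof}
Enclose the polygon in a body $K$ of constant width one. If $y_i$ lies on no diameter, its two sides are not parallel, since otherwise moving $y_i$ perpendicularly to them would violate (C2). Then (C1) gives $\alpha_{i-1}=\alpha_i=0$. So every side with nonzero multiplier has both ends on $\partial K$. If $\alpha_{i-1}=0\neq\alpha_i$, then (C1) makes the chord $y_iy_{i+1}$ normal at $y_i$, contrary to $\ell<1$. Hence no $\alpha_i$ vanishes, and $y_{i+1}=T^{\pm1}y_i$ for all $i$. The sign is constant because $y_{i+1}\neq y_{i-1}$, and Lemma~\ref{lem:chord} applies.

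For $R_{n,k}$, symmetry gives (C1) with $\alpha_i=-1$ and constant $\lambda_{ij}$. The diameters are the chords of step $h=(n-1)/2$. Expand the radial and tangential velocities of the $z_j$ in Fourier modes $r\bmod n$, with coefficients $u_r$ and $v_r$. For $r=0$ the diameter constraints leave only a rotation. For $r\neq0$ the constraints read
\[
u_r\tan\frac{\pi m}n+\ii v_r\tan\frac{\pi mr}n=0\qquad(m=k,h).
\]
The modes $r=\pm1$ give translations. Suppose the determinant vanishes for another $r$. Put $\zeta=e^{2\pi\ii/n}$, so that $\ii\tan(\pi m/n)=(\zeta^m-1)/(\zeta^m+1)$. The automorphism $\zeta\mapsto\zeta^{-2}$ of $\mathbb Q(\zeta)$ gives
\[
\tan\frac{\pi k'}n\tan\frac{\pi r}n=\tan\frac\pi n\tan\frac{\pi k'r}n,\qquad k'\equiv-2k\not\equiv0,\pm1 .
\]
After changes of sign, $1<k',r<n/2$. Connelly and Csik\'os~\cite{cc} proved that every solution in this range has $k'+r=n/2$. This is impossible for odd $n$, so (C2) holds.
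\end{proof}

\subsection{The arithmetic quantity}
For $\rho=[0;a_1,a_2,\ldots]$ put $a_*=\sup\{a_3,a_5,\ldots\}$, with $a_*=0$ if the list is empty. The positive convergents $p_j/q_j$ below $\rho$ have even index $j\geq2$, and satisfy $1/(a_{j+1}+2)\leq q_j(q_j\rho-p_j)\leq1/a_{j+1}$. By Legendre's theorem, all other fractions in \eqref{eq:nu} have $q(q\rho-p)\geq1/2$. Hence
\begin{equation}\label{eq:cf}
\frac{a_1}{a_*+2}\leq\nu(\rho)\leq\frac{a_1+1}{a_*}.
\end{equation}
For $\rho=k/n$, the fractions in \eqref{eq:nu} have $q>n/k$ and $q\rho-p\geq1/n$, so
\begin{equation}\label{eq:nulower}
\nu(k/n)\geq n/k^2.
\end{equation}

\section{A Priori Estimates}

Sections~3--5 prove Theorem~\ref{thm:iso} by contradiction. Fix $\varepsilon>0$ and suppose that there is a sequence of nonregular $\{n/k\}$ stars with
\begin{equation}\label{eq:standing}
P=1,\qquad k\geq2,\qquad \rho=\frac kn\to0,\qquad \nu=\nu(\rho)\geq2+\varepsilon,\qquad \ell\geq\frac{\sin\pi\rho}{n\sin(\pi/n)}.
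\end{equation}
No bound on the diameter is assumed. The symbols $O$ and $o$ refer to this sequence and are uniform in all indices and points. We pass to subsequences freely. In particular, either $k$ is constant or $k\to\infty$. The mean of an $n$-periodic sequence is written $\langle\cdot\rangle$.

Let $x_j$ be the arc length coordinate of $z_j$ on the hull, with $x_{j+n}=x_j+1$. Put
\[
I_j=[x_j,x_{j+1}),\quad \sigma_j=x_{j+1}-x_j,\qquad W_j=[x_j,x_{j+k}),\quad t_j=x_{j+k}-x_j .
\]
Let $\theta(x)$ be the nondecreasing tangent angle, equal to $\theta_j$ on $I_j$. Let $\phi_j\in[\theta_j,\theta_{j+k-1}]$ be the direction of $z_{j+k}-z_j$. By convexity $|\theta-\phi_j|<\pi$ on $W_j$. Since $\langle t\rangle=\rho$, the excess of arc over chord satisfies
\begin{equation}\label{eq:d}
d_j:=t_j-\ell=\int_{W_j}\bigl(1-\cos(\theta-\phi_j)\bigr)\,dx\geq0,
\qquad \langle d\rangle=\rho-\ell\leq\frac{\pi^2\rho^3}6 .
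\end{equation}
Given positive integers $p,q$, put $r=qk-pn$ and $D_i=\sum_{j=0}^{q-1}d_{i+jk}$. Adding $q$ consecutive arcs gives
\begin{equation}\label{eq:return}
x_{i+r}-x_i=\frac rn-\langle D\rangle+D_i .
\end{equation}

\subsection{Curvature does not concentrate}

\begin{lemma}\label{lem:kappa}
Let $\kappa(x)=\theta(x+3\rho)-\theta(x-3\rho)$. Then $\int_0^1\kappa^2\,dx=O(\rho^2)$ and $\max\kappa=O(\sqrt\rho)$, and eventually $t_j\leq5\rho/2$ for all $j$.
\end{lemma}

\begin{proof}
Take $p=1$ and $q$ an integer nearest to $1/\rho$. Then $0<|r|\leq k/2$ and $\langle D\rangle=O(\rho^2)$. Put $D_i^*=D_i+D_{i+qk}$. We first find $i,i'$ with
\begin{equation}\label{eq:pair}
D_i^*,\,D_{i'}^*=O(\rho^2),\qquad \rho/40\leq|x_{i'}-x_i|\leq3\rho/4 .
\end{equation}
Choose an integer $N$ with $N|r|/n\in[\rho/4,\rho/2]$. The mean of $|x_{i+Nr}-x_i|$ is $N|r|/n$.

Suppose $r>0$. Then $r/n\geq2\rho/q$ by the definition of $\nu$. As $\pi^2/12<0.9$, we eventually have $\langle D\rangle\leq0.9\,r/n$. By \eqref{eq:return}, $|x_{i+Nr}-x_i|\geq\rho/40$ for all $i$. Its mean shows that it is at most $3\rho/4$ for at least a third of them.

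Suppose $r<0$ and $\langle D\rangle\leq|r|/2n$. Then $|x_{i+Nr}-x_i|\leq3\rho/4$ for all $i$, and it is at least $\rho/40$ for a proportion at least $0.3$ of them. In both cases Markov's inequality leaves a suitable $i$ with $D_i^*,D_{i+Nr}^*\leq10\langle D^*\rangle$.

In the remaining case $0<x_i-x_{i+r}\leq3\langle D\rangle-D_i$ for all $i$. All $D_i$ and all $\sigma_i$ are then $O(\rho^2)$, and \eqref{eq:pair} is immediate.

We may assume $i<i'$. For $0\leq j\leq2q$ we have $x_{i+jk}=x_i+j\rho+O(\rho^2)$, and similarly for $i'$. The $4q$ arcs $W_i,W_{i'},W_{i+k},W_{i'+k},\ldots$ therefore cover an interval of length $2-o(1)$, and consecutive ones overlap in length at least $\rho/50$. For two consecutive arcs $W_j,W_l$, the inequality $1-\cos u\geq2u^2/\pi^2$ on $[-\pi,\pi]$ gives
\[
\frac{\rho}{50}(\phi_l-\phi_j)^2\leq2\int_{W_j}(\theta-\phi_j)^2+2\int_{W_l}(\theta-\phi_l)^2\leq\pi^2(d_j+d_l).
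\]
So the squared increments of $\phi$ along the chain have sum $O(\rho)$. Let $x$ range over a period in the middle of the chain. As $\theta$ is monotone, $\kappa(x)$ is at most a sum of $O(1)$ increments, all located within $O(\rho)$ of $x$. Both bounds on $\kappa$ follow. Finally, modulo one, each $W_j$ lies in the union of two adjacent arcs $W_{i+lk}$, which bounds $t_j$.
\end{proof}

Define
\[
\bar\sigma_j=\frac{\sigma_j+\sigma_{j+k}}2,\qquad A_j=\frac{\theta_{j+k}-\theta_j}2,\qquad b_j=\frac{\theta_j+\theta_{j+k}-\phi_j-\phi_{j+1}}2 .
\]
Then $|b_j|\leq A_j\leq\kappa(x)$ for $x\in I_j$. The vector
$\sigma_{j+k}e^{\ii\theta_{j+k}}-\sigma_je^{\ii\theta_j}=\ell(e^{\ii\phi_{j+1}}-e^{\ii\phi_j})$
is orthogonal to the direction $(\phi_j+\phi_{j+1})/2$. Hence $\sigma_{j+k}\cos(A_j+b_j)=\sigma_j\cos(A_j-b_j)$, that is,
\begin{equation}\label{eq:dt}
t_{j+1}-t_j=\sigma_{j+k}-\sigma_j=2\bar\sigma_j\tan A_j\tan b_j .
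\end{equation}
Let $V=\sum_{j\bmod n}|t_{j+1}-t_j|$. Lemma~\ref{lem:kappa} and the coprimality of $k$ and $n$ give
\begin{equation}\label{eq:V}
\sigma_{j+k}=(1+O(\rho))\sigma_j,\qquad V=O(\rho^2),\qquad |t_j-\rho|\leq V,\qquad |\sigma_j-1/n|\leq V .
\end{equation}

\subsection{Resonances with bounded numerator}
The next inequality is a form of a classical estimate from the theory of Hill's equation. We include a proof for completeness.

\begin{lemma}\label{lem:harmonic}
If $v$ is positive, Lipschitz and $1$-periodic, with harmonic mean $H$, then
\[
\int_0^1v\,du-H\leq\frac1{4\pi^2H}\int_0^1v'^2\,du .
\]
\end{lemma}

\begin{proof}
Put $d\tau=H\,du/v$, a probability measure, and let $w=H(u-\tau)+\text{const}$ have mean zero with respect to it. Then $dw/d\tau=v-H$, and
\[
E:=H\Bigl(\int v\,du-H\Bigr)=\int(v-H)^2d\tau=\int v\,dw=-\int wv'\,du .
\]
Since $\int w^2dw=0$, Wirtinger's inequality gives $\int w^2du=\int w^2d\tau\leq E/4\pi^2$. Now apply the Cauchy--Schwarz inequality.
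\end{proof}

\begin{lemma}\label{lem:short}
Let $p\geq1$ be fixed, and let $q$, coprime to $p$, vary so that $0<q\rho-p\to0$. Then, along a subsequence, $x_{i+r}-x_i\geq(1-o(1))\,r/n$ for all $i$.
\end{lemma}

\begin{proof}
Write $r/n=\mu\rho/q$, so that $\mu\geq2+\varepsilon$. By \eqref{eq:d}, $\langle D\rangle\leq(\pi^2p^2/6+o(1))\rho/q$. If $\mu\to\infty$, the claim follows from \eqref{eq:return}. So assume $\mu\to\mu_0<\infty$.

Average the tangent angle by setting
\[
\Theta(x)=\frac1q\sum_{j=0}^{q-1}\Bigl(\theta\Bigl(x+\frac{jp}q\Bigr)-\frac{2\pi jp}q\Bigr)=2\pi x+\text{const}+\frac{g(qx)}q .
\]
Here $g$ is $1$-periodic with mean zero, and $2\pi u+g(u)$ is nondecreasing. By Helly's theorem we may assume that $g$ converges in $L^2$ to a bounded function $g_0$. Let $G_0$ be the primitive of $g_0$ with mean zero. Integration by parts gives, for every integer $p\geq1$,
\begin{equation}\label{eq:cell}
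\frac1{2p}\min_c\int_u^{u+p}\bigl(2\pi y+g_0(y)-c\bigr)^2dy=\frac{\pi^2p^2}6+\frac12\|g_0\|_2^2+2\pi G_0(u).
\end{equation}

Since $d_j\leq\int_{W_j}\kappa^2$, all $D_i$ are $O(\rho^2)$. Hence $W_{i+jk}\supset W+jp/q$ for $0\leq j<q$, where $W$ is $[x_i,x_i+p/q]$ shortened by $O(\rho^2)$ at both ends. The angles in \eqref{eq:d} tend to zero, and $F\mapsto\min_c\int_W(F-c)^2$ is convex. Therefore
\[
D_i\geq\Bigl(\frac12-o(1)\Bigr)\,q\,\min_c\int_W(\Theta-c)^2dx .
\]
Combining this with \eqref{eq:cell} and \eqref{eq:return}, we obtain
\begin{equation}\label{eq:drift}
qx_{i+r}-qx_i\geq\rho\bigl(v(qx_i)-o(1)\bigr),\qquad v=\mu_0+\tfrac12\|g_0\|_2^2+2\pi G_0 .
\end{equation}
The case $p=1$ of \eqref{eq:cell} shows that $v\geq\mu_0-\pi^2/6>0$.

Let $H$ be the harmonic mean of $v$, and let $\Psi'=1/v$. By \eqref{eq:drift}, $\Psi(qx_{i+r})-\Psi(qx_i)\geq(1-o(1))\rho$. The mean of the left side over $i$ is $qr/(nH)=\mu\rho/H$, so $H\leq\mu_0$. Choose $c\geq0$ so that $v+c$ has harmonic mean $\mu_0$. Lemma~\ref{lem:harmonic} gives $\frac12\|g_0\|_2^2+c\leq\|g_0\|_2^2/\mu_0$. As $\mu_0>2$, this forces $g_0=0$, and \eqref{eq:drift} is then the assertion.
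\end{proof}

\section{Second Order Geometry of the Hull}

We compare the hull with the polygon inscribed in a circle of length one at the same coordinates $x_j$. The corresponding angles are
\[
\theta_j^0=\pi(x_j+x_{j+1}),\qquad \phi_j^0=\pi(x_j+x_{j+k}),\qquad A_j^0=\frac\pi2(t_j+t_{j+1}).
\]
Put $f_j=\theta_j-\theta_j^0$ and $\varphi_j=\phi_j-\phi_j^0$, so that
\begin{equation}\label{eq:Ab}
2(A_j-A_j^0)=f_{j+k}-f_j,\qquad 2b_j=(f_j-\varphi_j)+(f_{j+k}-\varphi_{j+1}).
\end{equation}
Let $f$ be the $1$-periodic function equal to $f_j$ on $I_j$, and rotate the star so that $\int_0^1f=0$. Let $Mf(x)$ be the mean of $f$ on $[x,x+\rho]$, and write $\sinc y=\sin y/y$. We measure the deviation by
\begin{equation}\label{eq:eta}
\eta^2=\frac1\rho\int_0^\rho\|f(\cdot+y)-Mf\|_2^2\,dy=\sum_m\bigl(1-\sinc^2(\pi m\rho)\bigr)|\hat f(m)|^2 .
\end{equation}
The oscillation of $f$ on $[x,x+\rho]$ is $O(\kappa(x)+\rho)$, so $\eta=O(\rho)$.

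Let $h(x)^2$ be the variance of $f$ on $[x-5\rho,x+5\rho]$. Since $1-\sinc^2y$ is comparable to $\min(1,y^2)$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\|f\|_2=O(\eta/\rho),\qquad \|h\|_2=O(\eta),\qquad \|f(\cdot+y)-Mf\|_2=O(\eta)\quad(0\leq y\leq\rho).
\end{equation}
The bound on $\|h\|_2$ also holds for windows of twice the length, and this yields $\max h^2=O(\eta^2/\rho)$. Finally put $\delta=(1/k+\rho)^{1/2}$, so that $\max\sigma_j+V=O(\delta^2\rho)$.

For $j\leq l<j+k$ put $u_{jl}=\theta_l^0-\phi_j^0=O(\rho)$. Sums over $l$ with $j$ fixed run over this range. We have $\sigma_le^{\ii\theta_l^0}\sinc(\pi\sigma_l)=\int_{I_l}e^{2\pi\ii x}dx$, and $\sinc(\pi\sigma_l)=\sinc(\pi/n)+O(\rho V)$. Hence
\begin{equation}\label{eq:S}
S_j:=\sum_l\sigma_le^{\ii u_{jl}}=\frac{\sin\pi t_j}{n\sin(\pi/n)}+O(\rho^2V).
\end{equation}
The true chord satisfies
\begin{equation}\label{eq:chord}
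\ell=\sum_l\sigma_le^{\ii(u_{jl}+f_l-\varphi_j)},
\end{equation}
and all the angles $u_{jl}+f_l-\varphi_j$ are $O(\sqrt\rho)$.

\begin{lemma}\label{lem:variation}
We have $\eta>0$, $V=O(\rho\eta)$ and $\sum_j\sigma_jb_j^2=O(\eta^2)$. Moreover,
\begin{equation}\label{eq:split}
t_{j+1}-t_j=2\pi\rho\,(1+O(\rho))\,\sigma_jb_j+e_j,\qquad \sum_j|e_j|=O(\eta^2).
\end{equation}
\end{lemma}

\begin{proof}
The imaginary parts of \eqref{eq:chord} and \eqref{eq:S} give $\sum_l\sigma_l(1+O(\rho))(f_l-\varphi_j)=O(\rho^2V)$. Suppose $|x-x_j|\leq\max\sigma_l+V$. Then $W_j$ and $[x,x+\rho]$ differ by a set of measure $O(\delta^2\rho)$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:phi}
\varphi_j=Mf(x)+O\bigl(\delta h(x)+\rho V\bigr).
\end{equation}
This applies to both $\varphi_j$ and $\varphi_{j+1}$ when $x\in I_j$ or $x+\rho\in I_{j+k}$. By \eqref{eq:Ab} and \eqref{eq:parseval},
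\[
\sum_j\sigma_j\bigl((A_j-A_j^0)^2+b_j^2\bigr)=O(\eta^2+\rho^2V^2).
\]
As $A_j^0=\pi\rho(1+O(\rho))$, equation \eqref{eq:dt} has the form \eqref{eq:split} with $e_j=O(\sigma_j|A_j-A_j^0||b_j|)$. Summation gives $V=O(\rho\eta+\eta^2+\rho^2V)$. Hence $V=O(\rho\eta)$, and the other bounds follow. If $\eta=0$, then $V=0$ and $f=0$, and the star would be regular.
\end{proof}

\subsection{The geometric loss}
The quantity
\[
Q=\sum_j\bar\sigma_j\Bigl(\frac{t_j+t_{j+1}}2-\rho\Bigr)
\]
compares the mean of the arcs $t_j$ with respect to arc length and their mean over the vertices.

\begin{proposition}\label{prop:loss}
We have $\langle|t-\rho|\rangle=O(\rho^{3/2}\eta)$. If $k\to\infty$, then $Q\geq(\frac12-o(1))\rho\eta^2$. If $k$ is constant, then eventually $Q\geq c\rho\eta^2$ for some $c>0$.
\end{proposition}

\begin{proof}
Taylor expansion of the real part of \eqref{eq:chord} gives
\begin{equation}\label{eq:taylor}
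\re S_j-\ell=L_j+\bigl(\tfrac12+O(\rho)\bigr)E_j,
\end{equation}
where
\[
L_j=\sum_l\sigma_l(f_l-\varphi_j)\sin u_{jl},\qquad E_j=\int_{W_j}(f-\varphi_j)^2dx .
\]
By \eqref{eq:phi} and the bound on $\max h$, we have $E_j=O(\eta^2)$, and so $L_j=O(\rho^{3/2}\eta)$. Now \eqref{eq:standing} and \eqref{eq:S} give $t_j\geq\rho-O(\rho^{3/2}\eta)$. Since $\langle t\rangle=\rho$, the first assertion follows.

We next sum \eqref{eq:taylor} with the weights $w_j=\tan\pi\bar\sigma_{j-1}+\tan\pi\bar\sigma_j$. Put $c_j=\cos\pi\bar\sigma_j$ and $Z_j=e^{\ii(\phi_j^0+\phi_{j+1}^0)/2}/c_j$. As $\phi_{j+1}^0-\phi_j^0=2\pi\bar\sigma_j$, we have $Z_j-Z_{j-1}=\ii w_je^{\ii\phi_j^0}$. Telescoping over $l-k<j\leq l$ gives
\[
\sum_jw_j\cos u_{jl}=\frac{\sin A_l^0}{c_l}+\frac{\sin A_{l-k}^0}{c_{l-k}},\qquad
\Gamma_l:=\sum_jw_j\sin u_{jl}=\frac{\cos A_l^0}{c_l}-\frac{\cos A_{l-k}^0}{c_{l-k}} .
\]
The second derivative of $\sigma/\cos\pi\sigma$ is $O(\sigma)$, so $\sum_l\bar\sigma_l/c_l=1/\cos(\pi/n)+O(V^2)$. By concavity of the sine,
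\[
\sum_jw_j\re S_j=2\sum_l\frac{\bar\sigma_l\sin A_l^0}{c_l}\leq\frac{2\sin\pi\rho+2\pi Q\cos\pi\rho}{\cos(\pi/n)}+O(V^2).
\]
By convexity of the tangent, $\ell\sum_jw_j\geq2n\ell\tan(\pi/n)\geq2\sin\pi\rho/\cos(\pi/n)$.

The linear terms contribute
\[
\sum_jw_jL_j=\sum_l\sigma_lf_l\Gamma_l-\sum_jw_j\varphi_j\im S_j .
\]
Here $|\Gamma_l|=O(\rho)\sum_{|j-l|\leq k}|t_{j+1}-t_j|$. Thus $\max|\Gamma_l|=O(\rho V)$ and $\sum\sigma_l|\Gamma_l|=O(\rho^2V)$, and the first sum is $O(\rho^{3/2}V\|f\|_2)=o(\rho\eta^2)$. Since $w_j=(\pi+O(\rho))(\sigma_{j-1}+\sigma_j)$, estimate \eqref{eq:phi} gives $\sum w_j|\varphi_j|=O(\eta/\rho)$. So the second sum is $o(\rho\eta^2)$ by \eqref{eq:S}. Altogether,
\begin{equation}\label{eq:QE}
(2\pi+o(1))\,Q\geq\bigl(\tfrac12-o(1)\bigr)\sum_jw_jE_j-o(\rho\eta^2).
\end{equation}

Suppose $k\to\infty$, so that $\delta\to0$. For $x\in I_{j-1}\cup I_j$, the arc $W_j$ contains $[x+C\delta^2\rho,\,x+\rho-C\delta^2\rho]$, with $C$ an absolute constant. Restrict $E_j$ to this interval, replace $\varphi_j$ by $Mf(x)$ using \eqref{eq:phi}, and integrate in $x$. By \eqref{eq:eta} and \eqref{eq:parseval}, this gives $\sum w_jE_j\geq(2\pi-o(1))\rho\eta^2$.

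If $k$ is constant, then $\sigma_j=(1+o(1))/n$. Since $k\geq2$, we have $E_j\geq(f_{j+1}-f_j)^2/3n$, while $\eta^2=O(\langle(f_{j+1}-f_j)^2\rangle)$. In both cases \eqref{eq:QE} completes the proof.
\end{proof}

\subsection{Almost invariant test functions}
Let $x(s)$ be the piecewise linear function with $x(j/n)=x_j$. Write $\Delta F(s)=F(s+\rho)-F(s)$ and $t(s)=\Delta x(s)$. Then $t$ interpolates the $t_j$ linearly and has variation $V$. Both $ds$ and $dx=x'(s)\,ds$ are probability measures on $\R/\mathbb Z$.

\begin{proposition}\label{prop:test}
Let $\chi$ be continuous and $1$-periodic, with $\|\chi\|_\infty=o(\rho)$ and $\|\Delta\chi\|_\infty=o(\eta)$, and put $X=(\int\chi^2dx)^{1/2}$. Then
\[
\Bigl|\int\chi\,dt\Bigr|\leq\bigl(2\pi+O(\delta)+o(1)\bigr)\rho\eta X+o(\rho\eta^2).
\]
\end{proposition}

\begin{proof}
In this proof we regard $\chi$ as a function of $x$. Let $b=b_j$ on $I_j$. By \eqref{eq:split},
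\[
\int\chi\,dt=2\pi\rho\int\chi b\,dx+O(\rho^2\eta X)+o(\rho\eta^2).
\]
The map $U\colon x(s)\mapsto x(s+\rho)$ satisfies $U'=1+O(\rho)$, $Ux=x+\rho+O(\rho^2)$ and $\chi\circ U=\chi+o(\eta)$. By \eqref{eq:Ab} and \eqref{eq:phi},
\[
2b(x)=\bigl(f(x)-Mf(x)\bigr)+\bigl(f(Ux)-Mf(Ux-\rho)\bigr)
\]
up to an error of $L^2$ norm $O(\delta\eta)$. Changing variable in the second term gives
\[
\int\chi b\,dx=\int\chi\,\tilde f\,dx+O(\delta\eta X)+o(\eta^2),\qquad \tilde f(x)=f(x)-\frac1{2\rho}\int_{x-\rho}^{x+\rho}f .
\]
The Fourier multiplier of $f\mapsto\tilde f$ is $1-\sinc2y$, where $y=\pi m\rho$. For each $\beta>0$ there is a constant $C_\beta$ with
\[
\frac{(1-\sinc2y)^2}{1-\sinc^2y}\leq1+\beta+C_\beta\frac{4\sin^4y}{y^2}.
\]
Indeed, the left side is continuous, tends to $0$ at $0$ and to $1$ at infinity, and equals $1$ at the other zeros of $\sin y$. By \eqref{eq:eta} and the Cauchy--Schwarz inequality,
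\[
\Bigl|\int\chi\tilde f\,dx\Bigr|^2\leq\eta^2\Bigl((1+\beta)X^2+C_\beta\|M\chi(\cdot+\rho)-M\chi\|_2^2\Bigr).
\]
The image of $[x,x+\rho]$ under $U$ is $[x+\rho,x+2\rho]$, up to end pieces of length $O(\rho^2)$. So the last norm is $O(\rho X)+o(\eta)$. As $\beta$ is arbitrary, the result follows.
\end{proof}

\section{Resonances and the Isoperimetric Inequality}

From now on Fourier coefficients are taken in the variable $s$. Let $\xi(s)=x(s)-s+\text{const}$ have mean zero, so that $t=\rho+\Delta\xi$. Since $\int(t-\rho)\,dt=0$,
\begin{equation}\label{eq:Qxi}
Q=\int(t-\rho)\,dx=-\int\xi\,dt .
\end{equation}
If a trigonometric polynomial $F$ has coefficients $c_m\hat\xi(m)$, with $c_m=c_{-m}$ real, then
\begin{equation}\label{eq:form}
-\int F\,dt=\sum_m2\pi m\sin(2\pi m\rho)\,c_m|\hat\xi(m)|^2 .
\end{equation}
We now extract the part of $\xi$ that can make $Q$ positive.

\begin{proposition}\label{prop:gain}
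Along a subsequence, there are real trigonometric polynomials $\chi$ such that, with $X=(\int\chi^2dx)^{1/2}$ and $Y=-\int\chi\,dt$:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\|\chi\|_\infty=o(\rho)$ and $\|\Delta\chi\|_\infty=o(\eta)$;
\item $Q\leq Y+o(\rho\eta^2)$;
\item $Y\geq4\pi^2\nu\rho\bigl((1-o(1))X^2-o(\eta^2)\bigr)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Dirichlet's theorem there are coprime $p,q$ with
\[
1\leq q\leq\frac1{\eta\sqrt\rho},\qquad \tau:=|q\rho-p|\leq\eta\sqrt\rho\leq\frac1q .
\]
As $\tau=o(\rho)$, we have $p\geq1$. The number $\omega=\tau+V$ is both $o(\eta)$ and $O(1/q)$.

\emph{Step 1: decomposition of $\xi$.}
For $0\leq j<q$, the point $j\rho$ is within $\tau$ of $jp/q$. The Denjoy--Koksma inequality gives
\[
\xi(s+q\rho)-\xi(s)=\sum_{j=0}^{q-1}\bigl(t(s+j\rho)-\rho\bigr)=O(V).
\]
Since $x(s)$ is monotone, $\xi$ therefore oscillates by $O(\omega)$ on every interval of length $\tau$. Let $\Pi\xi(s)=\frac1q\sum_{j=0}^{q-1}\xi(s+jp/q)$ be the projection onto the frequencies divisible by $q$. Replacing $jp/q$ by $j\rho$, we find
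\[
\Pi\xi(s)-\xi(s)=\sum_{j=0}^{q-1}\Bigl(1-\frac{j+1}q\Bigr)\bigl(t(s+j\rho)-\rho\bigr)+O(\omega).
\]
The translates by these $j\rho$ of an interval of length $1/q$ have bounded overlap. So $\xi-\Pi\xi$ oscillates by $O(\omega)$ on every such interval. In particular,
\begin{equation}\label{eq:density}
x(s+1/q)-x(s)=O(1/q).
\end{equation}

Fix a smooth even $\psi\colon\R\to[0,1]$, supported in $(-\frac14,\frac14)$, with $\psi(0)=1$. Put
\[
\xi_1(s)=\sum_m\psi(m/q)\hat\xi(m)e^{2\pi\ii ms},\qquad \xi_2(s)=\sum_{q\mid m}\psi(m\tau)\hat\xi(m)e^{2\pi\ii ms}.
\]
These are convolutions of $\xi-\Pi\xi$ and $\Pi\xi$ with a rapidly decreasing kernel of mass one, at the scales $1/q$ and $\tau$ respectively. (If $\tau=0$, then $q=n$, and $\Pi\xi=\xi_2=0$ by piecewise linearity.) The oscillation bounds give
\begin{equation}\label{eq:decomp}
\|\xi-\xi_1-\xi_2\|_\infty=o(\eta).
\end{equation}

\emph{Step 2: the low frequencies.}
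Let $F$ be a trigonometric polynomial of degree at most $q$. On an interval $I$ of length $1/q$ we have $\max_I|F|^2=O(q)\int_I(|F|^2+q^{-2}|F'|^2)\,ds$. Hence \eqref{eq:density} gives $\int|F|^2dx=O(\int|F|^2ds)$.

By \eqref{eq:split}, $t'=Bx'+e$ with $\int B^2dx=O(\rho^2\eta^2)$ and $\int|e|\,ds=O(\eta^2)$. By duality,
\[
\sum_{|m|\leq q}|\widehat{Bx'}(m)|^2=O(\rho^2\eta^2),\qquad |\hat e(m)|=O(\eta^2).
\]
For $0<|m|\leq q/2$, the distance from $m\rho$ to the integers is at least half that of $mp/q$. Over this range, $\sum|\sin\pi m\rho|^{-2}=O(q^2)$ and $\sum|\sin\pi m\rho|^{-1}=O(q\log q)$. Also $\eta\log q=O(\rho\log(1/\rho))$, because $\eta=O(\rho)$. Since $|\widehat{t'}(m)|=2\pi|m\hat t(m)|=4\pi|m\hat\xi(m)\sin\pi m\rho|$, we obtain
\begin{equation}\label{eq:wiener}
\begin{aligned}
\sum_{0<|m|\leq q/2}|m\hat\xi(m)|&=O(q\rho\eta+q\eta^2\log q)=o(1),\\
\sum_{0<|m|\leq q/2}|\hat t(m)|&=O(\rho\eta+\eta^2\log q)=o(\eta).
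\end{aligned}
\end{equation}
Proposition~\ref{prop:loss} gives $\hat t(m)=O(\rho^{3/2}\eta)$ for $m\neq0$, whence
\begin{equation}\label{eq:verylow}
\sum_{0<|m|\leq1/(2\rho)}|\hat\xi(m)|=O\bigl(\eta\sqrt\rho\log(1/\rho)\bigr)=o(\eta).
\end{equation}

\emph{Step 3: the test function.}
Let $\mathcal F$ be the set of integers $m$ with $|m|>1/\rho$ for which the fractional part $\{|m|\rho\}$ lies in $(0,\frac12)$. Let $\chi_1,\chi_2$ be the parts of $\xi_1,\xi_2$ with frequencies in $\mathcal F$, and put $\chi=\chi_1+\chi_2$. The frequencies $jq$ of $\xi_2$ satisfy $|j|\tau<1/(4q)$. So $\chi_2=\xi_2$ if $q\rho>p$, and $\chi_2=0$ otherwise.

Every frequency outside $\mathcal F$ either occurs in \eqref{eq:verylow} or has a nonpositive weight in \eqref{eq:form}. Since $V=O(\rho\eta)$, assertion (2) follows from \eqref{eq:Qxi} and \eqref{eq:decomp}.

By \eqref{eq:wiener}, $\chi_1$ satisfies (1). Moreover $\|\Delta\xi_2\|_\infty=O(V)$ and $\|\xi_2\|_\infty=O(\|\Pi\xi\|_\infty)$. It remains to show that $\|\Pi\xi\|_\infty=o(\rho)$ when $q\rho>p$. The function $\Pi\xi$ has period $1/q$, mean zero and derivative at least $-1$. Hence it is bounded by $1/q$, which suffices if $p\to\infty$. Otherwise we may take $p$ constant. Then Lemma~\ref{lem:short} gives $\xi(s+\tau)-\xi(s)\geq-o(\tau)$, and the same holds for $\Pi\xi$. So $\Pi\xi$ decreases by at most $o(1/q)+\tau=o(\rho)$ within a period. This proves (1).

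For positive $m\in\mathcal F$, put $y=\pi\{m\rho\}$. The definition of $\nu$ gives
\[
m\sin2y=2m\tan y\cos^2y\geq2my\cos^2y\geq2\pi\nu\rho\cos^2y .
\]
The multipliers $c_m$ defining $\chi$ lie in $[0,1]$, so $c_m\geq c_m^2$, and \eqref{eq:form} yields
\[
Y\geq4\pi^2\nu\rho\Bigl(\int\chi^2ds-\frac14\int(\Delta\chi)^2ds\Bigr).
\]
To obtain (3), it suffices to prove that $X^2=\int\chi^2ds+\int\chi^2d\xi$ is at most $(1+o(1))\int\chi^2ds+o(\eta^2)$.

If $\chi_2=0$, then $\chi^2$ has degree at most $q/2$, and \eqref{eq:wiener} gives $\int\chi^2d\xi=o(1)\int\chi^2ds$. If $\chi_2=\xi_2$, put $\tilde\chi=\xi-(\xi_1-\chi_1)$. By \eqref{eq:decomp}, $\|\tilde\chi-\chi\|_\infty=o(\eta)$. Since $\int\tilde\chi^2d\tilde\chi=0$, estimate \eqref{eq:wiener} gives
\[
\int\tilde\chi^2d\xi=\int\tilde\chi^2\,d(\xi_1-\chi_1)=o(1)\int\tilde\chi^2ds .
\]
The required bound follows in both cases.
\end{proof}

\begin{theorem}\label{thm:iso}
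For every $\varepsilon>0$ there is $\rho_0>0$ with the following property. If $k\geq2$, $k/n<\rho_0$ and $\nu(k/n)\geq2+\varepsilon$, then every $\{n/k\}$ star with side $\ell$ and hull perimeter $P$ satisfies
\[
\ell\leq\frac{\sin(\pi k/n)}{n\sin(\pi/n)}\,P,
\]
with equality if and only if it is regular.
\end{theorem}

\begin{proof}
Regular stars give equality. If the theorem fails, there is a sequence of nonregular stars satisfying \eqref{eq:standing}. Take $\chi$ from Proposition~\ref{prop:gain} and put $y=Y/(\rho\eta^2)$.

Suppose $k\to\infty$. Propositions~\ref{prop:loss} and~\ref{prop:gain}(2) give $y\geq\frac12-o(1)$. Proposition~\ref{prop:test} then gives $2\pi X/\eta\geq(1-o(1))y$. By Proposition~\ref{prop:gain}(3), $y\geq(1-o(1))\nu y^2$. Hence $\nu\leq2+o(1)$, a contradiction.

If $k$ is constant, the same three inequalities give $\nu=O(1)$. But $\nu\geq n/k^2\to\infty$ by \eqref{eq:nulower}.
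\end{proof}

\section{Competitors of Constant Width}

Below the threshold, a ripple of frequency $q$ improves on the disc. Constant width allows only odd frequencies, so for even $q$ we modulate the ripple and correct its phase by a slowly varying term.

\begin{proposition}\label{prop:competitor}
Consider a sequence of real numbers $\rho\to0$ and coprime positive integers $p,q$ such that $\mu=q(q\rho-p)/\rho$ is positive and tends to $\mu_0<2$. There is $\gamma>0$ such that, along a subsequence, some body $K$ of constant width one has
\[
\rot T_{K,\ell}=\rho\qquad\text{for some }\ \ell\geq(1+\gamma/q^2)\sin\pi\rho .
\]
\end{proposition}

\begin{proof}
Note that $1/q<\rho$. We may assume that $q$ has constant parity. Let $\beta\in(0,\frac12)$ and $\gamma>0$, and let $S(\theta)$ be a Fej\'er mean of $\operatorname{sign}\sin3\theta$. These are chosen at the end, independently of $\rho$, and implied constants may depend on them.

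\emph{Step 1: the curve.} Put
\[
F(\theta)=\beta\sin q\theta\quad(q\text{ odd}),\qquad F(\theta)=S(\theta)\Bigl(\frac\pi2+\beta\cos q\theta\Bigr)\quad(q\text{ even}).
\]
For large $q$, the frequencies of $F$ are odd and different from $\pm1$, and $|F'|<q$. So $(1+F'(\theta)/q)/2\pi$ is the radius of curvature of a closed convex curve of length one and constant width $1/\pi$. Its arc length $x$ and tangent angle $\theta$ satisfy $2\pi x=\theta+F(\theta)/q$. Write $\theta=2\pi x+f(x)$.

For $|c|<1$ define $g_c(u)=-c\sin\vartheta$, where $2\pi u=\vartheta+c\sin\vartheta$. This function is smooth, odd and $1$-periodic, and $g_{-c}(u+\frac12)=g_c(u)$. For odd $q$ we have $qf(x)=g_\beta(qx)$. For even $q$, taking $\vartheta=q\theta+\pi/2$ gives
\[
qf(x)=-\frac\pi2S+g_{\beta S}\Bigl(qx+\frac{1-S}4\Bigr),\qquad S=S(\theta)=S(2\pi x)+O(1/q).
\]
In both cases
\[
qf(x)=B(x)+g(x,qx)+O(1/q).
\]
Here $B$ is a fixed trigonometric polynomial, and $g(x,u)$ is a fixed smooth doubly periodic function with mean zero in $u$. Let $G$ be its primitive in $u$ with mean zero, and put
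\[
J(x,u)=\frac12\int_0^1g(x,u')^2du'+2\pi G(x,u).
\]

\emph{Step 2: the chord map.} Let $\bar x=x+\rho/2$ and $e(y)=f(\bar x+y)-B(\bar x)/q$. The chord from $x$ to $x+\rho$ has length $|\int e^{\ii(2\pi y+e(y))}dy|$, where $y$ runs over $[-\rho/2,\rho/2]$. We have $qe(y)=g(x,q\bar x+qy)+O(\rho)$ and $q\rho=p+o(1)$. Therefore
\[
\int e\cos2\pi y\,dy=o\Bigl(\frac\rho q\Bigr),\qquad \int e^2dy=\frac\rho{q^2}\Bigl(\int_0^1g(x,u)^2du+o(1)\Bigr).
\]
Integrating the oscillating term by parts, we also find
\[
\int e\sin2\pi y\,dy=\frac{\rho^3}qB_1(x)+\frac\rho{q^2}\bigl(2\pi G(x,qx)+o(1)\bigr).
\]
Here $\rho^3B_1(x)=\int B(\bar x+y)\sin2\pi y\,dy$, so $B_1$ is a trigonometric polynomial with mean zero, bounded degree and bounded coefficients. The chord thus has length
\[
\frac{\sin\pi\rho}\pi-\frac{\rho^3}qB_1(x)-\frac\rho{q^2}\bigl(J(x,qx)+o(1)\bigr).
\]
While its far end moves by at most $\rho/q$, its length has derivative $\cos\pi\rho+O(\rho/q)$. Hence the chord map with step $\pi^{-1}\sin\pi\rho+\gamma\rho/q^2$ is
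\[
Tx=x+\rho+\frac{\rho^3B_1(x)}{q\cos\pi\rho}+\frac\rho{q^2}\bigl(\gamma+J(x,qx)+o(1)\bigr).
\]

Write $\rho B_1(x)/\cos\pi\rho=B_2(x+\rho)-B_2(x)$, where $B_2$ again has bounded degree and coefficients. Passing to the coordinate $x-\rho^2B_2(x)/q$ removes the term in $B_1$ and changes only the error term. In this coordinate $T^jx=x+jp/q+O(\rho/q)$ for $0\leq j\leq q$, since $\rho=p/q+\mu\rho/q^2$. Summing over $q$ steps gives
\begin{equation}\label{eq:Tq}
T^qx=x+p+\frac\rho q\bigl(v(qx)+o(1)\bigr),\qquad v(u)=\mu_0+\gamma+\int_0^1J(x,u)\,dx .
\end{equation}

\emph{Step 3: the parameters.} As the degree of $S$ grows, $S\to\pm1$ almost everywhere, and for both signs $g(x,u)$ becomes $g_\beta(u)$. If also $\gamma\to0$, then $v$ tends uniformly to
\[
v_\beta=\mu_0+\tfrac12\|g_\beta\|_2^2+2\pi G_\beta,
\]
where $G_\beta$ is the primitive of $g_\beta$ with mean zero. We have $\|g_\beta\|_2^2=\beta^2/2+O(\beta^3)$ and $2\pi G_\beta(u)=\beta\cos2\pi u+O(\beta^2)$.

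If $\mu_0=0$, we can therefore choose $\beta$, and then $S$ and $\gamma$, so that $v$ is negative somewhere. By \eqref{eq:Tq}, eventually $\rot T\leq p/q<\rho$.

If $\mu_0>0$, then for small $\beta$ the function $v_\beta$ is positive, with harmonic mean
\[
\mu_0+\frac{\beta^2}2\Bigl(\frac12-\frac1{\mu_0}\Bigr)+O(\beta^3)<\mu_0 .
\]
Choose the parameters so that $v$ is positive with harmonic mean $H<\mu_0$. With $\Psi'=1/v$, each application of $T^q-p$ increases $\Psi(qx)$ by $(1+o(1))\rho$. Hence $\rot T=p/q+(H+o(1))\rho/q^2$, which is eventually less than $\rho$.

Finally, dilate the curve by $\pi$ and use Lemma~\ref{lem:chord} to increase the step until the rotation number equals $\rho$.
\end{proof}

\section{Global Maximality}

\subsection{Regular stars}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $\rho_0>0$ such that the following hold for all coprime $k\geq2$ and $n$ with $k/n<\rho_0$.
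\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\nu(k/n)\geq2+\varepsilon$, every small $\{n/k\}$ star has side at most $\ell_{n,k}$. Equality holds if and only if $n$ is odd and the star is congruent to $R_{n,k}$.
\item If $\nu(k/n)\leq2-\varepsilon$, some small $\{n/k\}$ star has side greater than $\ell_{n,k}$. For odd $n$, the star $R_{n,k}$ is then a strict local maximiser but not a global maximiser of its type.
\end{enumerate}
The same statements hold with the hypotheses $a_1\geq(2+\varepsilon)a_*$ and $a_1\leq(2-\varepsilon)a_*$, respectively.
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:iso} and the bound \eqref{eq:reinhardt} for the hull.

Suppose (ii) fails along a sequence with $\rho=k/n\to0$. Choose reduced fractions $p/q<\rho$ with $q(q\rho-p)/\rho\leq2-\varepsilon/2$. Along a subsequence, Proposition~\ref{prop:competitor} and Lemma~\ref{lem:chord} give small $\{n/k\}$ stars of side at least $(1+\gamma/q^2)\sin\pi\rho$. Now $1/n\leq q\rho-p\leq2\rho/q$, so $1/\cos(\pi/2n)=1+o(1/q^2)$. These sides eventually exceed $\ell_{n,k}$, a contradiction. Local maximality follows from Proposition~\ref{prop:local}.

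The last assertion follows from \eqref{eq:cf}, since $a_1\to\infty$ as $k/n\to0$.
\end{proof}

\begin{remark}
Let $c<1/\sqrt2$. By \eqref{eq:nulower}, for all large odd $n$ the star $R_{n,k}$ is the unique maximiser of its type whenever $2\leq k\leq c\sqrt n$. This fails for every $c>1/\sqrt2$. Indeed, take $n=qk-1$ with $q$ even, and let $k\to\infty$ with $q/k$ tending to a point of $(c^{-2},2)$. Then $k\leq c\sqrt n$ eventually, while the fraction $1/q$ gives $\nu(k/n)\leq q/k$.
\end{remark}

\subsection{The disc}
Let $\Lambda(\rho)$ be the supremum of the $\ell<1$ such that $\rot T_{K,\ell}=\rho$ for some body $K$ of constant width one. The disc gives $\Lambda(\rho)\geq\sin\pi\rho$.

\begin{theorem}\label{thm:curves}
For every $\varepsilon>0$ there is $\rho_0>0$ such that, for irrational $\rho\in(0,\rho_0)$,
\[
\Lambda(\rho)=\sin\pi\rho\quad\text{if }\nu(\rho)\geq2+\varepsilon,\qquad
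\Lambda(\rho)>\sin\pi\rho\quad\text{if }\nu(\rho)\leq2-\varepsilon .
\]
For every sufficiently small $\rho_1>0$, the irrational $\rho\in(0,\rho_1)$ with $\Lambda(\rho)=\sin\pi\rho$ form a nowhere dense set of Lebesgue measure zero and Hausdorff dimension one.
\end{theorem}

\begin{proof}
The strict inequality follows from Proposition~\ref{prop:competitor}, as in the preceding proof.

Suppose $\nu(\rho)\geq2+\varepsilon$, and let $k/n$ run through the convergents above $\rho$. Consider $0<p/q<k/n$. If $p/q<\rho$, then $q^2(k/n-p/q)\geq\rho\,\nu(\rho)$. Otherwise $q>n$, since convergents are best approximations, and $q^2(k/n-p/q)\geq q/n>1$. So $\nu(k/n)\geq2+\varepsilon/2$ eventually, provided $\rho_0$ is small.

Now let $\rot T_{K,\ell}=\rho$. By Lemma~\ref{lem:chord}, some step $\ell'\geq\ell$ has rotation number $k/n$ and produces a small $\{n/k\}$ star. Theorem~\ref{thm:main}(i) gives $\ell\leq\ell_{n,k}$, and $\ell_{n,k}\to\sin\pi\rho$.

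Among small irrational $\rho$, the set in question thus contains $\{\nu\geq3\}$ and is contained in $\{\nu>1\}$. The latter set misses an interval to the right of every positive rational, so it is nowhere dense. It is null by \eqref{eq:cf}, because $a_*=\infty$ almost everywhere, the Gauss map being mixing. For every $N$, the former set contains all $[0;a_1,a_2,\ldots]$ with $a_1\geq3(N+2)$ fixed and large, and $a_j\leq N$ for $j\geq2$. By Jarn\'{\i}k's theorem~\cite{jarnik}, the Hausdorff dimension of this set tends to one as $N\to\infty$.
\end{proof}

\begin{remark}
The proofs give no numerical value of $\rho_0$. They do not decide global maximality when $\rho\geq\rho_0$ or $|\nu(\rho)-2|<\varepsilon$. They also do not identify the maximisers below the threshold, or for even $n$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{acfgh} A. Abrams, J. Cantarella, J. H. G. Fu, M. Ghomi and R. Howard, \emph{Circles minimize most knot energies}, Topology \textbf{42} (2003), 381--394.
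\bibitem{arnold} V. I. Arnold, \emph{Small denominators I. Mappings of the circle onto itself}, Izv. Akad. Nauk SSSR Ser. Mat. \textbf{25} (1961), 21--86.
\bibitem{ayala} J. Ayala Hoffmann and T. Ayala Coppola, \emph{First order geometry of equilateral small polygons}, arXiv:2611.23066.
\bibitem{binganeaudet} C. Bingane and C. Audet, \emph{Tight bounds on the maximal perimeter of convex equilateral small polygons}, arXiv:2105.10618.
\bibitem{cc} R. Connelly and B. Csik\'os, \emph{Classification of first-order flexible regular bicycle polygons}, Studia Sci. Math. Hungar. \textbf{46} (2009), 37--46.
\bibitem{ehl} P. Exner, E. M. Harrell and M. Loss, \emph{Inequalities for means of chords, with application to isoperimetric problems}, Lett. Math. Phys. \textbf{75} (2006), 225--233.
\bibitem{gallagher} P. X. Gallagher, \emph{The large sieve}, Mathematika \textbf{14} (1967), 14--20.
\bibitem{guoluo} J. Guo and Y. Luo, \emph{Reinhardt's maximum-perimeter polygon problem for $n=16$, $32$, and $64$}, arXiv:2608.08001.
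\bibitem{herman} M. R. Herman, \emph{Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations}, Publ. Math. IH\'ES \textbf{49} (1979), 5--233.
\bibitem{jarnik} V. Jarn\'{\i}k, \emph{Zur metrischen Theorie der diophantischen Approximationen}, Prace Mat.-Fiz. \textbf{36} (1928--29), 91--106.
\bibitem{luko} G. L\"uk\H{o}, \emph{On the mean length of the chords of a closed curve}, Israel J. Math. \textbf{4} (1966), 23--32.
\bibitem{mmo} H. Martini, L. Montejano and D. Oliveros, \emph{Bodies of Constant Width}, Birkh\"auser, 2019.
\bibitem{reinhardt} K. Reinhardt, \emph{Extremale Polygone gegebenen Durchmessers}, Jahresber. Deutsch. Math.-Verein. \textbf{31} (1922), 251--270.
\bibitem{tabachnikov} S. Tabachnikov, \emph{Tire track geometry: variations on a theme}, Israel J. Math. \textbf{151} (2006), 1--28.
\bibitem{vincze} S. Vincze, \emph{On a geometrical extremum problem}, Acta Sci. Math. (Szeged) \textbf{12} (1950), 136--142.
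\end{thebibliography}

\end{document}
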